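# When Depth Has Its Full Cost: A Tits-Type Alternative for Measure-Preserving Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite family of hidden layers that preserve an absolutely continuous input distribution on $\mathbb R^m$ and are smooth on an open set of full measure. The layers may be piecewise affine, discontinuous or non-invertible. We prove that at least one of two statements holds. The first is that their derivatives preserve a measurable field of probability measures on directions. The second is that, for every bounded output function with an atomless law, a linear space approximating the depth-$k$ networks to a small fixed accuracy has dimension exponential in $k$. In the second case, for large $k$, the Rademacher complexity and the minimax excess risk of proper learning have exact order $\min\{1,\sqrt{k/n}\}$. Kernel methods then need exponentially many samples for targets that empirical risk minimization learns from $O(k)$ samples. For ReLU coupling layers on the two-torus with a cosine output we find four depth profiles: $O(1)$, $\sqrt{\log k}$, $k^{1/4}$ and $\sqrt k$. The third is attained at infinitely many depths, and at all large depths under a Diophantine condition. The constants in the alternative are not effective.

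# Chapter 1. Introduction

In the state-transition model of Sonoda, Hashimoto, Ishikawa and Ikeda [1], a network is a word in a fixed family $F$ of layers, followed by an output function. They bound the estimation error by the entropy of the word ball $B(k,F)$ on the sample. For finite $F$ and a bounded state space this gives $O(\sqrt{k/n})$. Contraction, equicontinuity or nilpotent structure can lower the dependence on $k$. We ask the converse question: if depth is cheap, must the layers have some structure?

The lower bounds of [1] leave this open. We quote them by their numbers in the blueprint [2].

- The Sudakov-type converse (Theorem 118) assumes that the networks are separated on the sample.
- Condition E1 (Theorem 255) needs exponentially many separated states, so it cannot hold in a bounded subset of $\mathbb R^m$.
- The ping-pong condition E2 (Theorem 259) separates words only in the uniform metric. Theorem 634 exhibits a ping-pong family whose empirical covering numbers grow at most linearly in $k$.

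Neither freeness nor exponential growth in the uniform metric therefore forces the factor $\sqrt k$.

**Results.** We answer the question for finite families of layers that preserve an absolutely continuous distribution and are smooth on an open set of full measure. The output function is bounded and has an atomless law.

1. *An alternative* (Theorem 11). Either the layers preserve a measurable field of directions, or the depth-$k$ networks stay a fixed mean-square distance from every linear space of dimension $e^{ck}$. We assume no expansion, freeness, ergodicity or separation.
2. *The cost and the benefit of depth* (Theorems 14 and 15). Without such a field, the rate $\sqrt{k/n}$ is exact for proper learning at large depth. The deep class is also exponentially more sample-efficient than kernel methods.
3. *Examples* (Chapter 5). For additive coupling layers on a torus, a rank condition on a set of positive measure rules out a field, however close the layers are to the identity. We also treat folding ReLU blocks on a cube. Finally, we classify planar ReLU coupling families with a cosine output. The classification contains the profile $k^{1/4}$, which none of the mechanisms of [1] produces.

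**Relation to learning theory.** The VC lower bounds of Bartlett, Harvey, Liaw and Mehrabian [3] choose both the weights and the sample. The depth separations of Telgarsky [4] and of Chatziafratis et al. [5] iterate interval maps. Here the layers and the input distribution are given, and the lower bound follows from the absence of structure. Passing from dimension bounds to lower bounds for linear methods is a standard step [6, 7].

**Relation to dynamics.** The model for the statement is the Tits alternative [8]. Invariant measures on projective space are the classical obstruction in the work of Furstenberg [9] and Ledrappier [10] on Lyapunov exponents. They also govern the rigidity of homogeneous actions [11]. Bekka and Guivarc'h [12] characterized the spectral gap for affine actions on nilmanifolds.

The closest nonlinear result we know is that of DeWitt and Dolgopyat [13]. They use pseudodifferential operators to obtain an essential spectral gap for smooth volume-preserving diffeomorphisms that expand covectors uniformly on average. Exponential mixing of shears with random phases is proved in [14]. Our hypothesis is only measurable. It allows folds, discontinuities and regions on which every layer is the identity.

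The proof borrows three ideas: the entropy increment argument of Kaimanovich and Vershik [15], the invariant states of Connes and Bekka [16, 17], and the defect measures of Tartar and Gérard [18, 19].

**Scope.** Preservation of a measure is essential to the proof, and we claim nothing for general dissipative layers. For $m=1$ a field always exists, so the alternative has content only for $m\ge2$. Its two branches are not exclusive: adding a coordinate that no layer changes creates a field without lowering the cost. Its constants come from a compactness argument.

**Plan.** Chapter 2 fixes notation. Chapter 3 proves the alternative, Chapter 4 draws the statistical consequences, and Chapter 5 works out the examples.

# Chapter 2. Setting

## 2.1 Conservative layers and word balls

Throughout, $\mathcal X\subseteq\mathbb R^m$ is a Borel set and $P=p\,dx$ is a probability measure on it. Unmarked norms of functions are those of $L^2(P)$.

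**Definition 1.** A Borel map $f:\mathcal X\to\mathcal X$ is a *conservative layer* if $f_*P=P$ and $f$ is $C^\infty$ on an open set of full $P$-measure.

By Sard's theorem the critical values of $f$ form a null set. Since $f_*P=P$, the critical points are $P$-null. Hence $f$ is a local diffeomorphism on an open set of full measure.

**Definition 2.** Unless stated otherwise, $F$ is a finite family of conservative layers. Put $F_+=F\cup\{\mathrm{id}\}$, $r=|F_+|$ and
$$B(k,F)=\{f_1\circ\cdots\circ f_k: f_i\in F_+\}.$$
The *random word* $w_k$ is such a composition with independent uniform letters. An *output function* is a Borel map $h:\mathcal X\to[-1,1]$. It is *atomless* if $P(h=t)=0$ for every $t$. The depth-$k$ class is $\mathcal H_k=h\circ B(k,F)$.

## 2.2 Invariant direction fields

Let $\mathrm{Dir}$ be the projective space of lines $[\xi]$ in $\mathbb R^m$.

**Definition 3.** A *partial field* is a measurable family $(\nu_x)$ of finite measures on $\mathrm{Dir}$ such that, for every $f\in F$,
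$$\nu_x=\big(Df(x)^{\top}\big)_*\,\nu_{f(x)}\qquad\text{for $P$-a.e. }x. \tag{1}$$
It is an *invariant field* if almost every $\nu_x$ is a probability measure.

An invariant line field gives an invariant field, and so does an invariant conformal structure. For $F\subset GL_2(\mathbb Z)$ acting on the torus, averaging (1) over $x$ shows that a field exists exactly when the matrices preserve a probability measure on $\mathrm{Dir}$. This happens exactly when they generate a virtually solvable group. In that case our dividing line is the one in the Tits alternative.

**Theorem 4. (The unstructured set.)** *There is a Borel set $\mathcal X_*$, with indicator $1_*$, such that:*

1. *$1_*\circ f=1_*$ almost everywhere for every $f\in F$;*
2. *every partial field vanishes almost everywhere on $\mathcal X_*$;*
3. *an invariant field exists if and only if $P(\mathcal X_*)=0$.*

*Proof.* By (1), the total mass of a partial field is an invariant function of $x$. We may therefore normalize the mass to be $0$ or $1$. Countable convex combinations of normalized partial fields are partial fields. So some partial field has a support $\{x:\nu_x\ne0\}$ of maximal measure. Let $\mathcal X_*$ be the complement of that support. □

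## 2.3 Composition operators

On complex $L^2(P)$ the operators $U_fg=g\circ f$ are isometries. We identify a bounded function with its multiplication operator. We write $\Pi_E$ for the orthogonal projection onto $E$, and $g\otimes g$ for the operator $v\mapsto\langle v,g\rangle g$. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms.

**Definition 5.** Let $\mathcal K$ be the closed span of the finite-dimensional subspaces that every $U_f$ maps into themselves. Put
$$\Pi=1_*(I-\Pi_{\mathcal K}),\qquad \gamma(h)=\|\Pi h\|^2 .$$

An isometry of a finite-dimensional space is onto, so $U_f\mathcal K=\mathcal K$ and $U_f\mathcal K^\perp\subseteq\mathcal K^\perp$. The projection $1_*$ commutes with each $U_f$. Hence it preserves $\mathcal K$ and commutes with $\Pi_{\mathcal K}$. It follows that $\Pi$ is an orthogonal projection commuting with each $U_f$. Every element of $\mathcal K$ has a precompact orbit under words.

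## 2.4 Rademacher complexity and minimax risk

**Definition 6.** Let $G$ be a finite class of functions with values in $[-1,1]$. With independent $X_i\sim P$ and independent uniform signs $\sigma_i$, put
$$\mathfrak R_n(G)=\mathbb E\max_{g\in G}\frac1n\sum_{i=1}^n\sigma_ig(X_i).$$
For labels $Y\in\{\pm1\}$ the risk is $L[g]=\mathbb E|g(X)-Y|=1-\mathbb E\,Yg(X)$. The *proper minimax excess risk* is
$$\mathfrak E_n(G)=\inf_{\hat g}\ \sup\ \mathbb E\Big[L[\hat g]-\min_{g\in G}L[g]\Big].$$
The infimum is over all rules that choose $\hat g\in G$ from $n$ independent examples. The supremum is over all laws of $(X,Y)$ with $X\sim P$.

# Chapter 3. Growth of the hypothesis class with depth

We show that slow growth produces almost invariant operators. We then show that such operators carry a partial field at high frequency.

## 3.1 Low dimension gives almost invariant operators

For $g\in L^2(P)$ with $\|g\|\le1$, let
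$$\rho_j=\mathbb E\,(g\circ w_j)\otimes(g\circ w_j).$$
These operators are positive, have finite rank and trace $\|g\|^2$, and satisfy
$$\rho_{j+1}=\frac1r\sum_{f\in F_+}U_f\rho_jU_f^*. \tag{2}$$

**Theorem 7. (Entropy increment.)** *Let $k\ge1$. Suppose that a subspace $E$ of dimension $D$ satisfies $\operatorname{tr}(\Pi_E\rho_k)\ge\delta>0$. Then there are $j<k$ and an operator $0\le\tau\le\rho_j$ such that $\operatorname{tr}\tau\ge\delta/4$ and*
$$\|U_f\tau U_f^*-\tau\|_1\le4\sqrt{\frac{r\log(1+4D/\delta)}{k}}\qquad(f\in F).$$

*Proof.* Put $\lambda=\delta/(4D)$ and define
$$\psi(t)=(t+\lambda)\log(1+t/\lambda)-t,\qquad s(t)=\sqrt{t+\lambda}-\sqrt\lambda .$$
Both functions vanish at $0$. For $0\le t\le1$,
$$0\le\psi(t)\le t\log(1+1/\lambda),\qquad t/2-\lambda\le s(t)^2\le t. \tag{3}$$

Apply the inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ with $u=\alpha+\lambda$ and $v=\beta+\lambda$. This gives
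$$\psi(\alpha)-\psi(\beta)-\psi'(\beta)(\alpha-\beta)\ge(s(\alpha)-s(\beta))^2 .$$
Let $A,B$ be positive operators on a finite-dimensional space, with orthonormal eigenvectors $a_i,b_l$ and eigenvalues $\alpha_i,\beta_l$. Multiply the inequality for $(\alpha_i,\beta_l)$ by $|\langle a_i,b_l\rangle|^2$ and sum. The result is Klein's inequality in the form
$$\operatorname{tr}\big[\psi(A)-\psi(B)-\psi'(B)(A-B)\big]\ge\|s(A)-s(B)\|_2^2 .$$

Take $A=U_f\rho_jU_f^*$ and $B=\rho_{j+1}$, and average over $f\in F_+$. The linear term vanishes by (2). Conjugation by an isometry preserves the nonzero eigenvalues, so
$$\operatorname{tr}\psi(\rho_j)-\operatorname{tr}\psi(\rho_{j+1})\ge\frac1r\sum_{f\in F_+}\|U_fs(\rho_j)U_f^*-s(\rho_{j+1})\|_2^2 .$$

By (3), for some $j<k$ the left side is at most $\eta=\log(1+1/\lambda)/k$. Comparing the term of $f$ with the term of the identity gives
$$\|U_fs(\rho_j)U_f^*-s(\rho_j)\|_2\le2\sqrt{r\eta}.$$
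Let $\tau=s(\rho_j)^2$. Then $\tau\le\rho_j$ and $\|s(\rho_j)\|_2\le1$. The stated trace-norm bound follows from $\|A^2-B^2\|_1\le(\|A\|_2+\|B\|_2)\|A-B\|_2$.

The sum of the $D$ largest eigenvalues is a convex function of a positive operator. By (2), it is nonincreasing along $\rho_0,\rho_1,\dots$. It is at least $\delta$ for $\rho_k$, hence also for $\rho_j$. Now (3) gives $\operatorname{tr}\tau\ge\delta/2-D\lambda=\delta/4$. □

## 3.2 Almost invariant operators give direction fields

Fix $\chi_0\in C_c^\infty(\mathbb R^m)$ with values in $[0,1]$ and equal to $1$ near $0$. For $a\in C^\infty(\mathrm{Dir})$, let $A_a$ be the Fourier multiplier on $L^2(\mathbb R^m)$ with symbol $(1-\chi_0(\xi))\,a([\xi])$. We use three standard facts about classical pseudodifferential operators of order zero; see [20] and [21, Section 18.1].

- **(Ψ1)** If $\phi\in C_c^\infty(\mathbb R^m)$, the commutator $[A_a,\phi]$ is compact.
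- **(Ψ2)** If the symbol of such an operator has compact support in $x$, its distance from the compact operators equals the supremum of the modulus of its principal symbol.
- **(Ψ3)** Let $f$ be a diffeomorphism of an open set $O$ onto its image, let $\chi\in C_c^\infty(O)$ be real, and put $Cu=\chi\cdot(u\circ f)$. Then $C^*A_aC$ is an operator as in (Ψ2). Its principal symbol vanishes outside $f(O)$, and for $x\in O$ it is
$$\sigma(f(x),[\eta])=\chi(x)^2\,|\det Df(x)|^{-1}\,a([Df(x)^\top\eta]).$$

**Theorem 8. (No invariant high-frequency mass on the unstructured set.)** *Let $\tau_l$ be positive finite-rank operators on $L^2(P)$ with trace at most $1$. Assume:*

- *(a) $\|U_f\tau_lU_f^*-\tau_l\|_1\to0$ for every $f\in F$;*
- *(b) $\langle\tau_lv,v\rangle\to0$ for every $v\in L^2(P)$;*
- *(c) $\sup_l\operatorname{tr}(1_Z\tau_l)\to0$ as $P(Z)\to0$.*

*Then $\operatorname{tr}(1_*\tau_l)\to0$.*

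*Proof.* **Step 1: a limit functional.** Let $J:L^2(P)\to L^2(\mathbb R^m)$ be the isometry $Jg=\sqrt p\,g$. Fix a free ultrafilter. For bounded operators $T$ on $L^2(\mathbb R^m)$ define, along this ultrafilter,
$$\omega(T)=\lim_l\operatorname{tr}(\tau_lJ^*TJ).$$
This is a positive linear functional. By (b), polarization and norm approximation, it vanishes on compact operators.

By (c), $Z\mapsto\omega(1_Z)$ is a countably additive measure, absolutely continuous with respect to $P$. Let $q$ be its density.

By (a), $\omega(V_f^*TV_f)=\omega(T)$, where $V_f=JU_fJ^*$. Explicitly,
$$V_fu(x)=\sqrt{p(x)/p(f(x))}\;u(f(x))$$
almost everywhere on $\{p>0\}$, and $V_fu=0$ elsewhere.

**Step 2: the field.** For a bounded Borel function $\phi$, the Cauchy–Schwarz inequality for $\omega$ gives
$$|\omega(T\phi)|,\ |\omega(\phi T)|\le\|T\|\,\|\phi\|_{L^2(qP)} . \tag{4}$$
By (Ψ1), $\omega(\phi A_a\phi')=\omega(\phi\phi'A_a)$ whenever $\phi'\in C_c^\infty$. By (4) and density, the same holds for every bounded Borel $\phi'$. In particular, for $a\ge0$,
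$$0\le\omega(1_ZA_a)=\omega(1_ZA_a1_Z)\le\|a\|_\infty\int_Zq\,dP .$$

Thus $Z\mapsto\omega(1_ZA_a)$ has a density with respect to $P$, and this density is linear and positive in $a$. Use a countable dense set of functions $a$ and the Riesz representation theorem. We obtain a measurable family of finite measures $\nu_x$ with
$$\omega(\phi A_a\phi')=\int\phi(x)\phi'(x)\,\nu_x(a)\,dP(x) \tag{5}$$
for all bounded Borel $\phi,\phi'$ and all smooth $a$. For bounded $Z$ the operator $1_Z(I-A_1)$ is Hilbert–Schmidt. Hence $\nu_x$ has mass $q(x)$.

**Step 3: invariance.** Fix $f\in F$ and a ball $O$ on which $f$ is a diffeomorphism. Let $Z$ be a Borel set with compact closure in $O$, on which $p$ and $p\circ f$ are bounded above and away from zero. Choose $\chi\in C_c^\infty(O)$ equal to $1$ on $Z$, and let $C$ be as in (Ψ3). Define a bounded function $b$ by
$$b(f(x))=\sqrt{p(x)/p(f(x))}\quad(x\in Z),\qquad b=0\ \text{outside }f(Z).$$
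Then $1_ZV_f=Cb$. By (5) and the invariance of $\omega$,
$$\int_Z\nu_x(a)\,dP=\omega(V_f^*1_ZA_a1_ZV_f)=\omega(b\,C^*A_aC\,b).$$

By the Stone–Weierstrass theorem, the symbol $\sigma$ in (Ψ3) is a uniform limit of finite sums $\sum_i\phi_i(y)a_i([\eta])$ with $\phi_i\in C_c^\infty$ and $a_i$ smooth. By (Ψ2), the operators $\sum_i\phi_iA_{a_i}$ converge to $C^*A_aC$ modulo compact operators. Formula (5) and the substitution $y=f(x)$ now give
$$\omega(b\,C^*A_aC\,b)=\int b(y)^2\,\nu_y\big(\sigma(y,\cdot)\big)\,p(y)\,dy=\int_Z\nu_{f(x)}\big(a\circ Df(x)^\top\big)\,dP(x).$$

Countably many admissible sets $Z$ cover almost all of $\mathcal X$, and their Borel subsets are admissible. The two integrands therefore agree almost everywhere. Letting $a$ run through a countable dense set proves (1).

So $(\nu_x)$ is a partial field. By Theorem 4, $q=0$ almost everywhere on $\mathcal X_*$, that is, $\omega(1_*)=0$. This holds for every free ultrafilter, which proves the claim. □

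## 3.3 The alternative

**Theorem 9. (Escape from subspaces.)** *Let $g$ lie in the range of $\Pi$ and let $\delta>0$. There are $c>0$ and $k_0$ such that*
$$\mathbb E\,\|\Pi_E(g\circ w_k)\|^2<\delta$$
*for every $k\ge k_0$ and every subspace $E$ of dimension at most $e^{ck}$.*

*Proof.* We may assume $\|g\|\le1$. The left side equals $\operatorname{tr}(\Pi_E\rho_k)$. Suppose the claim fails. Then for each $l$ there are $k_l\ge l$ and a subspace of dimension at most $e^{k_l/l}$ for which this trace is at least $\delta$.

Theorem 7 gives operators $0\le\tau_l\le\rho_{j_l}$ with $\operatorname{tr}\tau_l\ge\delta/4$ that satisfy condition (a) of Theorem 8. Since $\Pi$ commutes with each $U_f$, we have $\tau_l=\Pi\tau_l\Pi$.

For (b), let $\tau$ be a weak-* cluster point of $(\tau_l)$ in the trace class, viewed as the dual of the compact operators. Then $\tau\ge0$, $\tau=\Pi\tau\Pi$ and $U_f\tau U_f^*=\tau$. The last identity gives $U_f\tau=\tau U_f$. So every eigenspace of $\tau$ with a positive eigenvalue is finite-dimensional and invariant. It lies both in $\mathcal K$ and in the range of $\Pi$, and is therefore zero. Hence $\tau=0$, and (b) follows.

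For (c), every $g\circ w$ has the same law as $g$. So for every $R>0$,
$$\operatorname{tr}(1_Z\tau_l)\le\sup_w\int_Z|g\circ w|^2\,dP\le R^2P(Z)+\int_{\{|g|>R\}}|g|^2\,dP .$$

Theorem 8 now gives $\operatorname{tr}\tau_l=\operatorname{tr}(1_*\tau_l)\to0$, a contradiction. □

**Theorem 10. (Every atomless output sees the unstructured part.)** *If $P(\mathcal X_*)>0$ and $h$ is atomless, then $\gamma(h)>0$.*

*Proof.* Suppose $\Pi h=0$. Then $1_*h\in\mathcal K$, so its orbit is precompact. For bounded Lipschitz $\varphi$, the orbit of $1_*\varphi(h)$ is then precompact, and so is the orbit of $g=\Pi\varphi(h)$. That orbit lies within any prescribed distance of a fixed finite-dimensional space, so Theorem 9 forces $g=0$. Hence $\mathcal K_*=1_*\mathcal K$ contains $1_*\varphi(h)$. By density this holds for all bounded Borel $\varphi$.

Choose finite-dimensional invariant subspaces $E_1\subseteq E_2\subseteq\cdots$ of $\mathcal K_*$ that contain $1_*$ and have dense union. For an orthonormal basis $(e_i)$ of $E_l$, put $\kappa_l=\sum_i|e_i|^2$. This function does not depend on the basis. Since $(e_i\circ f)$ is another orthonormal basis, $\kappa_l\circ f=\kappa_l$. The sequence $\kappa_l$ is nondecreasing, and $\kappa_l\ge1$ on $\mathcal X_*$.

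We claim that $\kappa_l\to\infty$ almost everywhere on $\mathcal X_*$. Suppose $\sup_l\kappa_l\le R$ on a set $Z\subseteq\mathcal X_*$. Then $\|1_Z\Pi_{\mathcal K_*}\|_2^2\le R$. Since $h$ is atomless, its values split $\mathcal X_*$ into $N$ sets of equal measure, for any $N$. Their normalized indicators are orthonormal in $\mathcal K_*$, so
$$\|1_Z\Pi_{\mathcal K_*}\|_2^2\ge N\,P(Z)/P(\mathcal X_*).$$
As $N$ is arbitrary, $P(Z)=0$. This proves the claim.

Define $\tau_l=\kappa_l^{-1/2}\,\Pi_{E_l}\,\kappa_l^{-1/2}$, where the multiplier is set to zero outside $\mathcal X_*$. Then
$$U_f\tau_lU_f^*=\tau_l,\qquad\langle\tau_lv,v\rangle\le\int_{\mathcal X_*}\frac{|v|^2}{\kappa_l}\,dP\to0,\qquad\operatorname{tr}(1_Z\tau_l)=P(Z\cap\mathcal X_*).$$
Theorem 8 gives $P(\mathcal X_*)=0$, a contradiction. □

**Theorem 11. (Tits-type alternative for conservative layers.)** *Let $F$ be a finite family of conservative layers. At least one of the following holds.*

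**(I)** *$F$ has an invariant field.*

**(II)** *Every atomless output function $h$ has $\gamma(h)>0$ and the following property. For each $\delta>0$ there are $c>0$ and $k_0$ such that*
$$\mathbb E\,\operatorname{dist}(h\circ w_k,E)^2\ge\gamma(h)-\delta \tag{6}$$
*for all $k\ge k_0$ and all subspaces $E\subseteq L^2(P)$ of dimension at most $e^{ck}$. Moreover, for each $0<\varepsilon<\sqrt{\gamma(h)}$ there is $c>0$ such that, for large $k$, the class $\mathcal H_k$ contains at least $e^{ck}$ functions at mutual distance greater than $\varepsilon$.*

*Proof.* Suppose (I) fails. Theorems 4 and 10 give $\gamma(h)>0$. Put $g=\Pi h$ and $E'=\Pi E$. Then
$$\operatorname{dist}(h\circ w,E)^2\ge\operatorname{dist}(g\circ w,E')^2=\gamma(h)-\|\Pi_{E'}(g\circ w)\|^2 ,$$
and Theorem 9 gives (6).

For the last claim take $\delta<\gamma(h)-\varepsilon^2$. Every member of $\mathcal H_k$ lies within $\varepsilon$ of the span of a maximal $\varepsilon$-separated subset. By (6), that span has dimension greater than $e^{ck}$. □

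The lower bounds extend to layers with real parameters.

**Theorem 12. (Infinite families.)** *If an arbitrary family of conservative layers has no invariant field, then some finite subfamily has none.*

*Proof.* The measurable families of probability measures on $\mathrm{Dir}$ form a weak-* compact subset of the dual of $L^1(P;C(\mathrm{Dir}))$. For $G\in L^1(P;C(\mathrm{Dir}))$,
$$\int\nu_{f(x)}\big(G(x)\circ Df(x)^\top\big)\,dP(x)=\int\nu_y\big(\tilde G(y)\big)\,dP(y),$$
where $\tilde G(y)$ is the conditional expectation of $G(x)\circ Df(x)^\top$ given $f(x)=y$. So for each $f$, condition (1) defines a weak-* closed set. The claim follows from the finite intersection property. □

# Chapter 4. From growth to variance profiles

## 4.1 The exact cost of depth

**Theorem 13. (From packings to risk.)** *Let $G$ be a finite class of $[-1,1]$-valued functions, all of the same $L^2(P)$ norm. Suppose it contains $M\ge16$ functions at mutual distance greater than $\varepsilon$. Then for all $n\ge1$,*
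$$\frac{\varepsilon^2}{16}\min\Big\{1,\sqrt{\frac{\log M}{4n}}\Big\}\le\mathfrak E_n(G)\le2\,\mathfrak R_n(G)\le2\min\Big\{1,\sqrt{\frac{2\log|G|}{n}}\Big\}.$$

*Proof.* The last inequality is Massart's finite-class bound. The middle one is symmetrization for the empirical risk minimizer, since the $\sigma_iY_i$ are again independent uniform signs.

For the first, let $t$ be the minimum on the left. Draw $g$ uniformly from the $M$ functions, and generate labels with $\mathbb E[Y\mid X]=t\,g(X)$. Because the norms are equal, every $g'\in G$ satisfies
$$L[g']-L[g]=\tfrac t2\|g'-g\|^2 .$$
One example has relative entropy at most $t^2$ with respect to an example with a fair random label. So the sample carries at most $nt^2\le\frac14\log M$ nats of information about $g$.

By Fano's inequality, any test misidentifies $g$ with probability at least $1/2$. Apply this to the test that returns the packing element nearest to $\hat g$. It follows that $\|\hat g-g\|\ge\varepsilon/2$ with probability at least $1/2$. The expected excess risk is therefore at least $t\varepsilon^2/16$. □

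**Theorem 14. (Full cost without structure.)** *Let $F$ be a finite family of conservative layers satisfying (II), for instance one with no invariant field. Let $h$ be atomless. Then for all large $k$ and all $n\ge1$,*
$$\mathfrak E_n(\mathcal H_k)\asymp\mathfrak R_n(\mathcal H_k)\asymp\min\{1,\sqrt{k/n}\}.$$
*The constants depend only on $P$, $F$ and $h$.*

*Proof.* All members of $\mathcal H_k$ have norm $\|h\|$, and $|\mathcal H_k|\le r^k$. Combine Theorems 11 and 13. □

This matches the finite-class upper bound of [2, Theorem 365]. The separation that the converse in [2] assumes is here a conclusion, and a single output function is enough.

## 4.2 Deep versus shallow

Call an estimator *linear* if its output lies in a space of dimension at most $n+1$ that is chosen without looking at the labels. Kernel methods with a fixed kernel and an intercept have this form.

**Theorem 15. (Exponential separation.)** *Under the assumptions of Theorem 14, fix $\delta>0$. There is $c>0$ such that the following hold for all large $k$. In (a) and (b) the labels are the exact values of a target $g\in\mathcal H_k$.*

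- *(a) Any $\hat g\in\mathcal H_k$ that fits the sample satisfies $\mathbb E\|\hat g-g\|^2\le4(k\log r+1)/n$.*
- *(b) If $n+1\le e^{ck}$, every linear estimator has $\mathbb E\|\hat g-g\|^2\ge\gamma(h)-\delta$ for some $g\in\mathcal H_k$.*
- *(c) Let $P$ be uniform on the unit cube. Then some $g\in\mathcal H_k$ has squared distance at least $\gamma(h)-2\delta$ from every ReLU network with $L$ hidden layers of width $W$ and $(W+1)^L\le e^{ck/(2m)}$, whatever its weights.*

*Proof.* (a) A union bound shows that the disagreement probability $P(\hat g\ne g)$ exceeds $t$ with probability at most $r^ke^{-nt}$. Integrate over $t$ and use $|\hat g-g|\le2$.

(b) Take $c$ from (6). Condition on the inputs and on the space chosen by the estimator, and average over the target $g=h\circ w_k$.

(c) Let $N=\lfloor e^{ck/m}\rfloor$, and let $E$ consist of the functions that are constant on the grid cubes of side $1/N$. By (6), some $g\in\mathcal H_k$ has $\operatorname{dist}(g,E)^2\ge\gamma(h)-\delta$.

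On any line the network has at most $(W+1)^L$ affine pieces, as in [4]. Clip it to $[-1,1]$, which does not increase its distance from $g$. Its variation on each line is then at most $2(W+1)^L$. Averaging over the grid, one coordinate at a time, changes it by at most $2m(W+1)^L/N$ in $L^1$. It is bounded, so its $L^2$ distance from $E$ tends to zero as $k\to\infty$, uniformly over these networks. □

# Chapter 5. Worked examples

## 5.1 Additive coupling layers

Let $\mathcal X=[0,1)^m$ with the uniform distribution. An *additive coupling layer* is a map
$$f(x)=x+\phi_f(x)\pmod 1,$$
where $\phi_f$ takes values in the coordinate subspace of a set $I_f\subset\{1,\dots,m\}$ and depends only on the other coordinates. We assume that $\phi_f$ is Borel, and smooth on an open set of full measure. These are periodic versions of the layers of NICE [22] and of reversible residual networks [23]. They are conservative.

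**Theorem 16. (A rank condition excludes invariant fields.)** *Let $F$ be a finite family of additive coupling layers.*

- *(a) If the images of the matrices $D\phi_f(x)$, $f\in F$, together span $\mathbb R^m$ on a set of positive measure, then $F$ has no invariant field.*
- *(b) If the sets $I_f$ cover all coordinates and each $D\phi_f$ has rank $|I_f|$ almost everywhere, then $\gamma(h)=\operatorname{Var}_P(h)$ for every $h$.*

*Proof.* Let $(\nu_x)$ be a partial field with masses $0$ or $1$. Fix $f$ and write $N=D\phi_f$. Then $N^2=0$ and $N\circ f=N$. By (1), the finite measure $\nu_x(d\xi)\,dP(x)$ is invariant under the map
$$(x,[\xi])\mapsto\big(f(x),[\xi-N(x)^\top\xi]\big).$$
After $j$ steps the direction is $[\xi-jN(x)^\top\xi]$. So the bounded function $\min\{1,|N(x)^\top\xi|/|\xi|\}$ tends to zero along almost every orbit. By invariance and dominated convergence, its integral is zero.

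Thus $\nu_x$ is carried by directions orthogonal to the image of every $D\phi_f(x)$. It vanishes almost everywhere on the set where these images span $\mathbb R^m$. This proves (a). In case (b) it also gives $P(\mathcal X_*)=1$.

For (b) it remains to show that $\mathcal K$ consists of the constants. A finite-dimensional invariant subspace is spanned by eigenfunctions of $U_f$. Expand such an eigenfunction $u$ in a Fourier series in the coordinates $I_f$. Its coefficients satisfy
$$u_l\,e^{2\pi i\,l\cdot\phi_f}=\lambda u_l .$$
On $\{u_l\ne0\}$ the function $l\cdot\phi_f$ takes countably many values, so its gradient vanishes almost everywhere there. The rank assumption gives $u_l=0$ for $l\ne0$. Hence the subspace consists of functions independent of the coordinates $I_f$. This holds for every $f$, so they are constant. □

In case (b), Theorem 15 says that for atomless $h$ a kernel method with subexponentially many samples does asymptotically no better, in the worst case, than a constant.

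The conditions of Theorem 16 are unchanged when each $\phi_f$ is multiplied by a small positive number. So the full cost occurs at Lipschitz constants arbitrarily close to $1$ in the torus metric. For comparison, the ReLU lower bound of [2, Theorem 559] uses Lipschitz constant $20$ and concerns only the uniform metric.

## 5.2 Folding ReLU blocks

Let $\mathcal X=[0,1]^m$ with the uniform distribution, and let $\zeta(t)=\operatorname{dist}(t,2\mathbb Z)$ act coordinatewise. On the cube, $x\mapsto\zeta(Ax+b)$ is a ReLU block with one hidden layer, of the form in [2, Definition 483].

**Theorem 17. (Non-invertible examples.)** *Let $f_i(x)=\zeta(A_ix+b_i)$, where the $A_i$ are finitely many nonsingular matrices with even integer entries and $b_i\in\mathbb R^m$. These layers are conservative. Suppose that no probability measure on $\mathrm{Dir}$ is invariant under both the diagonal sign matrices and all the matrices $(A_iA_1^{-1})^\top$. Then the family has no invariant field. In particular, this holds for*
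$$A_1=\begin{pmatrix}2&0\\0&2\end{pmatrix},\qquad A_2=\begin{pmatrix}4&2\\2&2\end{pmatrix}.$$

*Proof.* For uniform $x$, the vector $A_ix+b_i$ is uniform modulo $2$. So $f_i(x)$ is uniform. Also $Df_i(x)=S(x)A_i$, where $S(x)$ is a uniform diagonal sign matrix independent of $f_i(x)$.

Suppose $(\nu_x)$ is an invariant field. Let $\bar\nu=\int\nu_x\,dP$, and let $\mu$ be the average of the images of $\bar\nu$ under the sign matrices. Integrating (1) gives $\bar\nu=(A_i^\top)_*\mu$ for every $i$. So $\mu$ is invariant under all the listed matrices, a contradiction.

In the example, $(A_2A_1^{-1})^\top$ is hyperbolic. Its invariant measures are carried by its two eigenlines, of slopes $(-1\pm\sqrt5)/2$. A coordinate reflection maps both lines off this pair. □

## 5.3 The four profiles of planar ReLU coupling networks

On the two-torus consider the *horizontal* layers $(x,y)\mapsto(x+\phi(y),y)$ and the *vertical* layers $(x,y)\mapsto(x,y+\phi(x))$. Here $\phi:\mathbb R/\mathbb Z\to\mathbb R$ is continuous and piecewise affine with finitely many pieces. Call a layer a *shift* if $\phi$ is constant. The distribution is uniform, and the output function is
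$$h(x,y)=\tfrac12(\cos2\pi x+\cos2\pi y).$$

Write $\|t\|_{\mathbb T}=\operatorname{dist}(t,\mathbb Z)$. If $w(x,y)=(x+t,y+\Phi(x))$ and $w'(x,y)=(x+t,y+\Phi(x)+\Delta(x))$, then
$$\|h\circ w-h\circ w'\|^2=\tfrac14\int_0^1(1-\cos2\pi\Delta)\,dx\ge2\int_0^1\|\Delta\|_{\mathbb T}^2\,dx. \tag{7}$$

**Theorem 18. (Intermediate growth.)** *Let $F$ contain the horizontal shift $u$ by $\theta$ and a vertical layer $v$ that is not a shift. For each $b>0$ there are $\varepsilon>0$ and $N_0$ with the following property. If $N\ge N_0$ and*
$$\|d\theta\|_{\mathbb T}\ge b/N\qquad(1\le d\le2N), \tag{8}$$
*then $\mathcal H_{N^2}$ contains $2^N$ functions at mutual distance greater than $\varepsilon$.*

*Proof.* Let the function $\phi$ of $v$ have breakpoints $x_1,\dots,x_R$, and let $s\ne0$ be its slope jump at $x_1$. Derivatives below are right derivatives. Put $\delta=|s|\,2^{-12R-3}$.

For $a\in\{0,\dots,N-1\}^N$, the word $w_a=u\circ v^{a_{N-1}}\circ\cdots\circ u\circ v^{a_0}$ has length at most $N^2$. It equals
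$$w_a(x,y)=(x+N\theta,\ y+\Phi_a(x)),\qquad\Phi_a(x)=\sum_{j=0}^{N-1}a_j\,\phi(x+j\theta).$$
Fix $a'$. We show that at most a fraction $2^{-N}$ of all $a$ satisfy $\|h\circ w_a-h\circ w_{a'}\|\le\varepsilon$. A greedy selection then proves the theorem. Take such an $a$ and put $\Delta=\Phi_a-\Phi_{a'}$.

**Step 1: the slope of $\Delta$ is mostly small.** Let $Z=\{|\Delta'|>\delta N\}$, and assume $\varepsilon<1/4$. By (7), the set where $\|\Delta\|_{\mathbb T}>\sqrt\varepsilon$ has measure at most $\varepsilon$.

The function $\Delta$ has at most $RN$ affine pieces. On a piece of length $l$ contained in $Z$, the set where $\|\Delta\|_{\mathbb T}\le\sqrt\varepsilon$ has measure at most $2\sqrt\varepsilon\,l+4\sqrt\varepsilon/(\delta N)$. Hence
$$|Z|\le\varepsilon+2\sqrt\varepsilon+4R\sqrt\varepsilon/\delta .$$
Choose $\varepsilon$, independently of $N$, so that this is at most $b/8$.

**Step 2: slope increments are sparse linear forms.** Put $\ell=b/(2N)$, and take $N$ so large that $\ell$ is smaller than every gap between breakpoints. For $0<t<\ell$ and $0\le j<N$, let $z_j=x_1-j\theta-t$. Then
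$$\Delta'(z_j+\ell)-\Delta'(z_j)=\sum_{i=0}^{N-1}c_{i-j}(t)\,(a_i-a_i'), \tag{9}$$
where $c_d(t)$ is the total slope jump of $\phi$ on the arc $x_1+d\theta+(-t,\ell-t]$. In particular $c_0(t)=s$.

By (8), the larger arcs $x_1+d\theta+(-\ell,\ell)$ with $|d|<N$ are disjoint. Let $\mathcal D$ be the set of those $d$ whose larger arc contains a breakpoint. Then $|\mathcal D|\le R$, and $c_d(t)=0$ for $d\notin\mathcal D$. Each breakpoint can contribute to only one coefficient, so the vector $c(t)$ takes at most $2^R$ values.

**Step 3: counting.** As $t$ varies, the points $z_j$ sweep disjoint arcs, and so do the points $z_j+\ell$. On average over $t$, at most $2|Z|/\ell\le N/2$ indices $j$ have one of these two points in $Z$. So for some $t$, the quantity (9) has modulus at most $2\delta N$ for at least $N/2$ indices.

Among these indices choose greedily a set $\mathcal J$ of size at least $N/(4R)$ with no nonzero difference in $\mathcal D$. Given $c(t)$, $\mathcal J$ and the entries of $a$ outside $\mathcal J$, each $a_j$ with $j\in\mathcal J$ is confined to an interval of length $4\delta N/|s|$. For $N\ge2^{12R+1}$, the fraction of possible $a$ is therefore at most
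$$2^R\,2^N\Big(\frac{4\delta}{|s|}+\frac1N\Big)^{N/(4R)}\le2^{R}\,2^N\,2^{-3N}\le2^{-N}.\qquad\square$$

We say that the *profile* is $\pi(k)$ on a set of depths if
$$\mathfrak E_n(\mathcal H_k)\asymp\mathfrak R_n(\mathcal H_k)\asymp\min\{1,\pi(k)/\sqrt n\}$$
for all large $k$ in that set and all $n\ge1$.

**Theorem 19. (Classification.)** *Let $F$ be a finite family of horizontal and vertical layers as above. After exchanging $x$ and $y$ if necessary, exactly one of the following cases occurs.*

1. *All layers are shifts. Then $\mathfrak R_n(\mathcal H_k)=O(n^{-1/2})$ uniformly in $k$.*
2. *Some vertical layer is not a shift, and every horizontal layer is a rational shift. Then the profile is $\sqrt{\log k}$.*
3. *Some vertical layer is not a shift, and every horizontal layer is a shift, one of them by an irrational $\theta$. Then $\mathfrak R_n(\mathcal H_k)=O(k^{1/4}/\sqrt n)$ for all $k\ge1$, and the profile is $k^{1/4}$ on an infinite set of depths. If $\inf_{d\ge1}d\,\|d\theta\|_{\mathbb T}>0$, it is $k^{1/4}$ at all large depths.*
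4. *Some vertical layer and some horizontal layer are not shifts. Then the profile is $\sqrt k$.*

*Proof.* **Case 4.** The two derivatives span $\mathbb R^2$ on a product of two intervals. The output $h$ is atomless. Apply Theorems 16(a) and 14.

In the other cases every word of length at most $k$ has the form $(x+t,y+\Phi(x))$. Here $\Phi$ is a sum of at most $k$ translates of the functions $\phi_i$ of the vertical layers.

**Case 1.** Every network is a combination of $\cos2\pi x$, $\sin2\pi x$, $\cos2\pi y$ and $\sin2\pi y$ with bounded coefficients.

**Case 2.** Let $q$ be a common denominator of the horizontal shifts. Then $t\in q^{-1}\mathbb Z$ and
$$\Phi(x)=\sum_{i}\sum_{j<q}a_{ij}\,\phi_i(x+j/q)$$
with integers $0\le a_{ij}\le k$. So $|\mathcal H_k|\le q(k+1)^{q|F|}$.

For the lower bound, let $v$ be a vertical layer whose function has nonzero slope on a piece of length $l$. By (7), there is $d_0$ such that $\|h\circ v^i-h\circ v^j\|^2\ge l/8$ whenever $|i-j|\ge d_0$. This gives at least $k/d_0$ separated functions. Theorem 13 gives both bounds.

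**Case 3.** The slope jumps of $\Phi$ have total size $O(k)$, and we may assume $\Phi(0)\in[0,1]$. So on $[0,1]$ the function $\Phi$ is a difference of two convex functions whose values and Lipschitz constants are $O(k)$.

By Bronshtein's theorem [24], the convex functions on $[0,1]$ that are bounded by $V$ and $V$-Lipschitz have uniform $\varepsilon$-entropy $O(\sqrt{V/\varepsilon})$. Covering $t$ as well, we find that $\mathcal H_k$ has uniform $\varepsilon$-entropy $O(\sqrt{k/\varepsilon})$ for $\varepsilon\le1$. Dudley's entropy integral gives $\mathfrak R_n(\mathcal H_k)=O(k^{1/4}/\sqrt n)$.

For the lower bound, let $q$ be a large continued-fraction denominator of $\theta$. Then $\|d\theta\|_{\mathbb T}>1/(2q)$ for $1\le d<q$. So (8) holds with $N=\lfloor(q-1)/2\rfloor$ and $b=1/8$. Theorems 18 and 13 give the profile at the depths $k=N^2$.

If $\inf_d d\,\|d\theta\|_{\mathbb T}>0$, then (8) holds for every $N$ with a fixed $b$, and we take $N=\lfloor\sqrt k\rfloor$. □

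In the first three cases the layers preserve the covector $dx$, so they have an invariant field. Within this class of networks the alternative is therefore an equivalence: depth has its full cost exactly when there is no invariant field.
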